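# Nearly optimal social choice functions: A low-order view

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boutilier et al. call a randomized social choice function *worst-case optimal* if it minimizes distortion on every preference profile. Their optimal function reads entire rankings, whereas a scoring function examines one alternative at a time. We ask how many alternatives must be examined jointly to come close to the optimum on every profile. A function has *order* $t$ if it depends only on the joint distribution, over the agents, of the positions of every $t$ alternatives. For unit-sum utilities, $m$ alternatives and an unrestricted number of agents, we show that the best approximation ratio at order $t$ has three regimes. Up to polylogarithmic factors, it is $\sqrt m/t^3$ until $t$ reaches $m^{1/6}$. It then stays at $2\pm o(1)$ until $t$ reaches $m^{1/4}$, after which it is $1+o(1)$. Both transitions are located up to polylogarithmic factors. By contrast, order $O(\log^{3/2}m)$ suffices for distortion $O(\sqrt m)$ on all profiles. The results concern information, not running time.

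*Keywords:* Computational social choice, distortion

## 1. Introduction

In the utilitarian approach to voting, agents have utilities for the alternatives but report only rankings. The *distortion* of a lottery on a preference profile is the largest factor by which its social welfare can fall short of the maximum, over all utilities that agree with the rankings [17]. When each agent's utilities sum to one, distortion $O(\sqrt m)$ is always achievable [10], and some profiles force $\Omega(\sqrt m)$ [5].

Many profiles allow much less. Boutilier et al. [5] therefore single out the *worst-case optimal* function, which returns a lottery of minimum distortion on each profile, and they compute it by linear programming. Elsewhere in their paper the leading role belongs to scoring functions. These are optimal on average under neutral i.i.d. utilities, and a randomized one has distortion $O(\sqrt{m\log m})$.

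The two kinds of function use very different information. A scoring function only needs to know how often each alternative occupies each position. Functions based on majority margins need statistics about pairs. The linear program takes the whole profile. It is natural to wonder how much of this input matters: *how many alternatives must a function examine at a time in order to be nearly worst-case optimal on every profile?*

### 1.1. Our results

A function has *order* $t$ if it depends only on how many agents place given alternatives in given positions, for at most $t$ alternatives at a time. It may process these counts in any way. Let $\rho(m,t)$ be the best factor within which an order-$t$ function can approximate the minimum distortion on every profile. Throughout, utilities are unit-sum, functions are randomized, and the number of agents is unrestricted.

In Section 3 we prove two lower bounds on $\rho$. In Section 4 we match them, up to polylogarithmic factors in $t$ and in the first ratio below. As $m\to\infty$, the picture is as follows.

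| Order | Best ratio $\rho(m,t)$ | Theorems |
|---|---|---|
| $1\le t\le m^{1/6}$ | $\sqrt m/t^3$, up to polylogarithmic factors | 3.1, 4.1 |
| $t=\omega(m^{1/6}\log^{7/6}m)$ and $t=o(m^{1/4})$ | $2\pm o(1)$ | 3.2, 4.1 |
| $t=\omega(m^{1/4}\log^2m)$ | $1+o(1)$ | 4.2 |

In particular, any function that uses only positional scores and majority margins loses a factor of $\Omega(\sqrt m/\log^2m)$ on some profile. Its ratio is hardly better than the one implied by a uniform bound on distortion. The best uniform bound, $O(\sqrt m)$, is itself available at order $O(\log^{3/2}m)$ (Corollary 4.5).

The exponents can be explained informally. A profile has low distortion when a small set of alternatives is usually represented above any serious competitor. Statistics of order $t$ can recognize such a set if its size is below roughly $t^2$, but a larger one can be hidden from them. Without finding the set, one can still keep the additional distortion to about $\sqrt m/t$. The quotient of these two quantities is $\sqrt m/t^3$.

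The factor 2 has a separate source. An optimal lottery may use the probability it assigns to this set twice: once against the competitors, and once to give most agents the utility of a uniform lottery. Recognizing this opportunity takes order about $m^{1/4}$.

### 1.2. Perspective and related work

The harmonic function of Boutilier et al. [5] has order 1 and distortion at most $2\sqrt{m(\ln m+1)}$. This is asymptotically the best possible for strategyproof functions [2], and other randomized scoring functions are analyzed by Ebadian et al. [8]. The $O(\sqrt m)$ bound of Ebadian et al. [10] uses stable lotteries over committees of size about $\sqrt m$, whose definition involves statistics of about that order. These results give $\rho(m,1)=O(\sqrt{m\log m})$, and $\rho(m,t)=O(\sqrt m)$ for $t$ about $\sqrt m$. We know of no earlier study of $\rho$ itself.

Ebadian et al. [9] simplify the linear program for the optimal function, and we use their formulation. Other work bounds the maximum distortion over all profiles when ballots are truncated [4] or communication is limited [14]. Our benchmark is instead the optimum on the given profile.

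The statistics we use are standard in the analysis of ranked data [7]. Classifying voting rules by the information they need goes back to Fishburn [11]. Closest in spirit is the work of Halpern et al. [12], who determine which scoring functions can be computed from the *relative order* of every $t$ alternatives. Ouaguenouni et al. [16] study a related hierarchy for measures of disagreement. Positions determine relative order, so our lower bounds also hold in the model of [12].

On a technical level, the scale $t^2$ is familiar from approximate inclusion–exclusion [13], the approximate degree of OR [15], and bounded indistinguishability [3]. Lemma 3.5 is a construction in that tradition. The polynomials in our upper bounds are the output probabilities of amplitude estimation [6], viewed as in the polynomial method [1]. We give direct proofs of both tools.

## 2. Preliminaries

Let $A$ be a set of $m\ge2$ alternatives and let $[m]=\{1,\dots,m\}$. A *ranking* is a bijection $\sigma:A\to[m]$. A *profile* lists one ranking for each of $n$ agents, and we denote it by its empirical distribution $\mu$. A utility function consistent with $\sigma$ is nonnegative, sums to one, and is nonincreasing along $\sigma$. With $\mathrm{sw}(a,\vec u)=\sum_iu_i(a)$, the distortion of a lottery $p$ is

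$$\mathrm{dist}(p,\mu)=\sup_{\vec u\text{ consistent}}\ \frac{\max_a\mathrm{sw}(a,\vec u)}{\mathbb E_{a\sim p}[\mathrm{sw}(a,\vec u)]}.$$

For a randomized social choice function $f$, write $\mathrm{dist}(f,\mu)$ for the distortion of its output. Let $\mathrm{opt}(\mu)=\min_p\mathrm{dist}(p,\mu)$.

A real function of a ranking has *degree* at most $t$ if it is a linear combination of indicators of events $\{\sigma(a_1)=k_1,\dots,\sigma(a_\ell)=k_\ell\}$ with $\ell\le t$. The degree of a product is at most the sum of the degrees. Two distributions over rankings are *$t$-equivalent* if they give each such event the same probability. A social choice function has *order* $t$ if it returns the same lottery on $t$-equivalent profiles with the same number of agents. Define

$$\rho(m,t)=\inf_{f\text{ of order }t}\ \sup_{\mu}\ \frac{\mathrm{dist}(f,\mu)}{\mathrm{opt}(\mu)},$$

where the supremum is over profiles of all sizes. Clearly $\rho(m,t)\ge1$, and it is nonincreasing in $t$.

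For a weight vector $w:A\to\mathbb R_+$, let $\|w\|$ be its total *mass*, and let $w_k(\sigma)$ be the weight of the top $k$ alternatives in $\sigma$. Set

$$G_a(w,\sigma)=\max_{k\in[m]}\frac{\mathbf 1[\sigma(a)\le k]-w_k(\sigma)}{k}.\tag{1}$$

We call $w$ a *certificate* for a distribution $\mu$ if $\mathbb E_{\sigma\sim\mu}[G_a(w,\sigma)]\le0$ for all $a\in A$.

**Lemma 2.1.** (See Ebadian et al. [9].) *A lottery $p$ has distortion at most $d$ on a profile $\mu$ if and only if $d\cdot p$ is a certificate for $\mu$.*

**Proof.** The distortion is at most $d$ exactly when $\sum_i\big(u_i(a)-d\,\mathbb E_{b\sim p}[u_i(b)]\big)\le0$ for all $a$ and all consistent $\vec u$. The sum can be maximized one agent at a time. The utility functions consistent with $\sigma$ form a simplex, whose $k$th vertex is uniform on the top $k$ alternatives. $\square$

For a finite family $\mathcal M$ of distributions, let $\mathrm{opt}(\mathcal M)$ be the least mass of a common certificate. By Lemma 2.1, this extends our earlier notation. Taking $k=m$ in (1) gives $\mathrm{opt}(\mathcal M)\ge1$, and the all-ones vector gives $\mathrm{opt}(\mathcal M)\le m$.

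Define the *exposure* of $a$ by

$$\mathrm{ex}_a(w,\sigma)=\frac{\big(1-w_{\sigma(a)}(\sigma)\big)_+}{\sigma(a)},\qquad\text{where }x_+=\max\{x,0\}.$$

**Observation 2.2.**

*(a) We have $\mathrm{ex}_a(w,\sigma)-\|w\|/m\le G_a(w,\sigma)\le\mathrm{ex}_a(w,\sigma)$.*

*(b) If $c\ge0$ and $\mathbb E_\mu[G_a(w,\sigma)]\le c$ for all $a$, then adding $c$ to every weight yields a certificate for $\mu$ of mass $\|w\|+mc$.*

For the first inequality in (a), take $k=\sigma(a)$ if the exposure is positive and $k=m$ otherwise. The second holds term by term. For (b), adding $c$ to every weight lowers each term of (1) by $c$.

## 3. The lower bounds

We begin with the limitations of order-$t$ functions.

**Theorem 3.1.** *For all $m\ge2$ and $t\ge1$, $\rho(m,t)=\Omega\big(\sqrt m/(t^3\log^2m)\big)$.*

**Theorem 3.2.** *For every $\varepsilon>0$ there is $c>0$ such that $\rho(m,t)\ge2-\varepsilon$ whenever $m$ is sufficiently large and $t\le c\,m^{1/4}$.*

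### 3.1. Requisite tools

Both proofs construct equivalent distributions that are much harder together than separately.

**Lemma 3.3.** *If $\mu_1,\dots,\mu_R$ are $t$-equivalent distributions, then*

$$\rho(m,t)\ge\frac{\mathrm{opt}(\{\mu_1,\dots,\mu_R\})}{\max_r\mathrm{opt}(\mu_r)}.$$

**Proof.** If all probabilities are rational, realize the distributions as profiles of a common size. An order-$t$ function returns the same lottery on all of them, and the claim follows from Lemma 2.1.

In general, the $t$-equivalent $R$-tuples form a rational polytope, in which rational points are dense. It remains to check that $\mathrm{opt}$ is continuous. An optimal certificate has mass at most $m$, so $|G_a|\le1$. By Observation 2.2(b), moving each distribution by $\zeta$ in $\ell_1$ distance changes $\mathrm{opt}$ by at most $m\zeta$. $\square$

We generate rankings by *slot constructions*, defined as follows.

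- Each member $b$ of a *pool* $B\subseteq A$ owns a set of positions, and these sets are disjoint. A random *state* of $b$ determines which of its positions it takes.
- A fixed set $Q$ of positions contains all owned positions. The vacancies in $Q$ are filled, in uniformly random order, by a fixed set of $|Q|-|B|$ *fillers*.
- Any other alternatives are placed outside $Q$, independently of the above.

**Observation 3.4.** *If two joint distributions of states agree on every $t$ members of the pool, then a slot construction turns them into $t$-equivalent distributions.*

Indeed, prescribe distinct positions for at most $t$ alternatives. Given the states, the probability of this event is a constant times an indicator. The indicator says that the prescribed pool members are in place, and that no position prescribed for a filler is taken by its owner. It depends on at most $t$ states.

Our main tool hides one group of alternatives among many. For signed measures on subsets $S\subseteq B$, write $\nu\equiv\nu'$ if they give the same integral to every function of $S\cap T$, for every $T\subseteq B$ with $|T|\le t$.

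**Lemma 3.5.** *Let $R\ge2$, $t\ge1$ and $0<\delta\le1$. Let $B$ be the disjoint union of sets $X_1,\dots,X_R$, each of size $s\ge900\,t^2\ln(2R)/\delta^2$. Let $\alpha_r$ be the uniform distribution on the singletons $\{x\}$, $x\in X_r$. There are a nonnegative measure $\beta$ and signed measures $\gamma_1,\dots,\gamma_R$ on subsets of $B$ such that:*

1. *$|\gamma_r|\le\beta$ pointwise for every $r$;*
2. *$\alpha_r-\gamma_r\equiv\mathbf 1_\emptyset$ for every $r$, where $\mathbf 1_\emptyset$ is the unit mass on the empty set;*
3. *$\beta$ has total mass $\|\beta\|\le\delta$, and $\beta(\{S:b\in S\})\le\delta/(2t)$ for every $b\in B$.*

The proof appears in Appendix A. The lemma says that the nonnegative measure $\alpha_r+(\beta-\gamma_r)$ consists mostly of singletons from $X_r$, yet its order-$t$ statistics do not depend on $r$.

### 3.2. Orders below $m^{1/6}$

We would like agents to rank the random set $S$ high, with a member of $X_r$ ahead of the rest of the pool. This may fail for the sets drawn from $\beta-\gamma_r$. We repair them by placing another hidden singleton above them, and then repeat the repair.

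**Proof of Theorem 3.1.** Set

$$L=\lceil\log_2m\rceil,\qquad s=\lceil14400\,t^2\ln(2m)\rceil,\qquad R=\Big\lfloor\sqrt{m/(Ls^3)}\Big\rfloor,\qquad K=Rs.$$

Since $Ls^3=\Theta(t^6\log^4m)$ and $\rho\ge1$, it suffices to show that $\rho(m,t)\ge R/12$ when $R\ge2$. Note that $K^2\le m/(Ls)$ and $(L+1)K\le m/2$. Apply Lemma 3.5 with $\delta=1/4$ to a pool of $K$ alternatives.

*Stacks.* A *stack* is a sequence $(S_1,\dots,S_L)$ of subsets of $B$. Shorter sequences are padded with empty sets. The state of $b$ is the set $\{j:b\in S_j\}$. For signed measures on stacks, $\equiv$ means agreement on all functions of at most $t$ states.

Fix $r$. Let $\nu_0$ be the unit mass on the empty sequence, and define $\nu_j$ on sequences of length $j$ by

$$\nu_{j+1}=(2\beta)^{\otimes j}\otimes\beta-\nu_j\otimes\gamma_r.$$

Since $|\gamma_r|\le\beta$, induction gives $0\le\nu_j\le(2\beta)^{\otimes j}$. In particular, $\|\nu_L\|\le2^{-L}\le1/m$. Consider the nonnegative measure

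$$\Gamma_r=\sum_{j=0}^{L-1}\nu_j\otimes\alpha_r+\nu_L.$$

Applying Lemma 3.5(2) to $S_{j+1}$, with the earlier sets fixed, gives

$$\nu_j\otimes\alpha_r+\nu_{j+1}\equiv\nu_j+(2\beta)^{\otimes j}\otimes\beta.$$

Summing over $j$ and cancelling, we obtain

$$\Gamma_r\equiv\nu_0+\sum_{j=0}^{L-1}(2\beta)^{\otimes j}\otimes\beta.\tag{2}$$

The right-hand side does not depend on $r$. Thus all the $\Gamma_r$ have the same mass, which lies in $[1,3/2]$.

*Rankings.* Draw a stack from $\Gamma_r/\|\Gamma_r\|$. Place the $i$th pool member in position $(L-j)K+i$, where $j$ is the largest index such that $S_j$ contains it. If there is no such index, place it in position $m-K+i$. All other alternatives are fillers, with $Q=[m]$. Call the resulting distribution $\mu_r$.

By (2) and Observation 3.4, the $\mu_r$ are $t$-equivalent. Conditional on the stack, a given filler occupies a given position with probability at most $2/m$.

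*A single distribution.* Let $w$ be the indicator vector of $X_r$. In a stack drawn from $\nu_j\otimes\alpha_r$, the highest-ranked pool member belongs to $X_r$, so all pool members have exposure zero. Hence each pool member has expected exposure at most $\|\nu_L\|\le1/m$. Each filler has expected exposure at most $2H_m/m$, where $H_m$ is the $m$th harmonic number. By Observation 2.2,

$$\mathrm{opt}(\mu_r)\le s+2H_m\le2s.$$

*The whole family.* Let $w$ be a common certificate. We claim that $\|w\|\ge K/6$. This is clear if every pool member has weight at least $1/2$. Otherwise, choose $r$ and $x\in X_r$ with $w(x)<1/2$.

Under $\mu_r$, the stack is $(\{x\},\emptyset,\dots,\emptyset)$ with probability at least $2/(3s)$. On this event, $x$ has a fixed position $k\le LK$ and is preceded only by fillers. Using this $k$ in (1), the conditional expectation of $G_x$ is at least $1/(2LK)-2\|w\|/m$. Off the event, $G_x\ge-\|w\|/m$. Therefore

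$$0\ge\mathbb E_{\mu_r}[G_x(w,\sigma)]\ge\frac1{3sLK}-\frac{2\|w\|}m,$$

and $\|w\|\ge m/(6sLK)\ge K/6$. Lemma 3.3 now gives $\rho(m,t)\ge K/(12s)=R/12$. $\square$

### 3.3. Orders below $m^{1/4}$

**Proof of Theorem 3.2.** Fix an integer $R\ge10$ such that $\delta=1/R$ satisfies $2/(1+3\delta)^2\ge2-\varepsilon$. Asymptotic notation refers to $m\to\infty$ with $R$ fixed. Set

$$s=\lfloor\sqrt m/R^2\rfloor,\quad K=Rs,\quad k=\lceil m/K\rceil,\quad d=\lfloor m^{1/3}\rfloor,\quad\eta=\frac{d^2}m,\quad\varphi=\frac d{2m}.$$

By monotonicity, it suffices to treat $t=\big\lfloor\delta\sqrt{s/(900\ln(2R))}\big\rfloor=\Theta(m^{1/4})$. Lemma 3.5 applies with these parameters.

Partition $A$ into a pool $B$ of size $K$, a set of $2K^2$ fillers, a set $Y$ of size $d$, one alternative $z$, and a remainder $J$. Since $2K^2\le2\delta^2m$, we have $|J|\ge(1-\delta)m$ for large $m$.

*Rankings.* The distribution $\mu_r$ has two kinds of agents. With probability $\eta$, an agent is *special*. She ranks a uniformly random member of $Y$ first, $z$ second, and the rest in a fixed order.

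Otherwise she is *ordinary*. She draws $S$ from $\big(\alpha_r+(\beta-\gamma_r)\big)/(1+\|\beta\|)$, which is a probability distribution by Lemma 3.5, and ranks as follows.

- The $i$th pool member takes position $K+i$ if it is in $S$, and position $m-K+i$ otherwise.
- The fillers complete the set $Q$ consisting of the first $2K$ and the last $2K^2-K$ positions.
- Alternative $z$ takes position $k+1$, and $Y$ follows immediately in a fixed order.
- The members of $J$ take the remaining positions in uniformly random order.

For large $m$, positions $k,\dots,k+d+1$ lie outside $Q$, so this is well defined. By Observation 3.4, the $\mu_r$ are $t$-equivalent. Call an ordinary agent *typical* if her set came from the component $\alpha_r$. The probability that an agent is typical is independent of $r$ and at least $1-\eta-\delta$.

*A single distribution.* Let $w$ give weight $1/2$ to each member of $Y$, weight 1 to $z$, weight $\varphi k$ to each member of $X_r$, and weight $\varphi$ to each filler. All other weights are zero. A typical agent satisfies

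$$w_j(\sigma)\ge\varphi j+\mathbf 1[j>k]\qquad\text{for all }j\in[m].\tag{3}$$

To see this, note that only fillers precede the member of her singleton, and that member's weight suffices up to position $k$. For $j=k+1+i$ with $0\le i\le d$, we have $w_j\ge\varphi+\varphi k+1+i/2\ge1+\varphi j$. For larger $j$, we have $w_j\ge1+d/2=1+\varphi m$.

Let $h_a(\sigma)=\mathbf 1[\sigma(a)\le k]/\sigma(a)$. By (3), typical agents have $G_a\le h_a-\varphi$. By Observation 2.2(a), other ordinary agents have $G_a\le h_a$, and special agents have $G_a\le\frac12\mathbf 1[\sigma(a)=1]$.

We next bound the expectation of $h_a$ over ordinary agents. It is zero on $Y\cup\{z\}$, and $O(\log m/m)$ for fillers and members of $J$. For $a\in B$, Lemma 3.5(3) bounds it by

$$\frac{\Pr[a\in S]}K\le\frac{1/s+\delta/t}K=O(m^{-3/4}).$$

All these bounds are below $\varphi=\Theta(m^{-2/3})$ for large $m$. Special agents contribute at most $\eta/(2d)=\varphi$ for $a\in Y$, and at most zero for $a\notin Y$. Thus $\mathbb E_{\mu_r}[G_a]\le(\eta+\delta)\varphi$ for every $a$. Since $sk/m=\delta+o(1)$, Observation 2.2(b) yields

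$$\mathrm{opt}(\mu_r)\le\frac d2\Big(1+\frac2d+\frac{sk}m+\frac{2K^2}m+\eta+\delta\Big)\le(1+3\delta)\frac d2.$$

*The whole family.* Let $w$ be a common certificate, and let $w(Y)$ be its weight on $Y$. Draw $r$ and $a\in Y$ independently and uniformly, and then draw $\sigma\sim\mu_r$. We bound $G_a(w,\sigma)$ from below in three cases.

First, if the agent is special and ranks $a$ first, then $G_a\ge1-w(a)$. This case contributes at least $(\eta/d)(1-w(Y)/d)=(d-w(Y))/m$.

Second, if the agent is typical, then $G_a\ge-w_k(\sigma)/k$. Because $r$ is uniform, her singleton is uniform in $B$. Each pool member or filler is thus in her top $k$ with probability at most $1/K\le k/m$. Each member of $J$ is there with probability at most $k/|J|$, and no member of $Y\cup\{z\}$ is there. This case contributes at least $-(\|w\|-w(Y))/((1-\delta)m)$.

Third, the remaining outcomes have probability at most $\eta+\delta$, and on them $G_a\ge-\|w\|/m$.

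The three contributions sum to at most zero, so for large $m$,

$$d\le\Big(\frac1{1-\delta}+\eta+\delta\Big)\|w\|\le(1+3\delta)\|w\|.$$

By Lemma 3.3, $\rho(m,t)\ge2/(1+3\delta)^2$. $\square$

## 4. The upper bounds

For each $t$, a single function attains all our upper bounds. Let $[\mu]_t$ be the finite set of profiles that have the same size as $\mu$ and are $t$-equivalent to it. Let $f_t$ return a lottery that minimizes the maximum distortion over $[\mu]_t$, chosen as a function of this set. Then $f_t$ has order $t$, and

$$\mathrm{dist}(f_t,\mu)\le\mathrm{opt}([\mu]_t).$$

For $t\ge m$, it is a worst-case optimal function. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 4.1.** *For every $\varepsilon\in(0,1]$, $t\ge1$ and profile $\mu$,*

$$\frac{\mathrm{dist}(f_t,\mu)}{\mathrm{opt}(\mu)}\le2+\varepsilon+\frac{C\sqrt m\,\ln^{7/2}m}{(\varepsilon t)^3}.$$

**Theorem 4.2.** *If $\varepsilon\in(0,1]$ and $t\ge C\varepsilon^{-2}m^{1/4}\ln^2m$, then $\mathrm{dist}(f_t,\mu)\le(1+\varepsilon)\,\mathrm{opt}(\mu)$ for every profile $\mu$.*

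### 4.1. Transferring certificates

Our task is to turn a certificate for $\mu$ into one that is valid throughout $[\mu]_t$.

A *probe* is a triple $(w,k,\tau)$ consisting of a weight vector, a position and a threshold $\tau>0$. Its *value* at $\sigma$ is $\min\{\tau,w_k(\sigma)\}$. It has *width* at most $\kappa$ if $\sum_{b\in S}\min\{\tau,w(b)\}\le\kappa\tau$ for every set $S$ of $k$ alternatives. Every probe has width at most $\min\{k,\|w\|/\tau\}$. Two rankings *$\varepsilon$-agree* on the probe if their values differ by at most $\varepsilon\tau$.

**Lemma 4.3.** *There is an absolute constant $C_0\ge2$ with the following property. Let $a\in A$, $\varepsilon\in(0,1]$, $\kappa\ge1$ and $1\le q\le m$. For each $j\in[m]$, let $P_j$ be a list of at most $q$ probes of width at most $\kappa$. Let $g,g'$ map rankings to $[-2,2]$. Suppose that $g'(\sigma')\le g(\sigma)$ whenever $\sigma(a)=\sigma'(a)=j$ and $\sigma,\sigma'$ $\varepsilon$-agree on all of $P_j$.*

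*If $t\ge C_0\,q\sqrt\kappa\,\varepsilon^{-1}\ln m$, then all $t$-equivalent $\mu,\mu'$ satisfy*

$$\mathbb E_{\mu'}[g']\le\mathbb E_\mu[g]+1/m^2.$$

The proof appears in Appendix B.

### 4.2. Within a factor of two

Theorem 4.1 follows from a more precise statement.

**Lemma 4.4.** *Let $1/m\le\varepsilon\le1/2$, $\kappa\ge1$ and $t\ge C_0\sqrt\kappa\,\varepsilon^{-1}\ln m$. For every profile $\mu$, with $d=\mathrm{opt}(\mu)$,*

$$\mathrm{opt}([\mu]_t)\le(2+7\varepsilon)\,d+\mathbf 1[d>\kappa]\cdot4\sqrt{\frac{m\ln(m+1)}\kappa}.$$

**Proof.** Let $w$ be a certificate for $\mu$ of mass $d$. By Observation 2.2(a), $\mathbb E_\mu[\mathrm{ex}_a(w,\sigma)]\le d/m$ for all $a$. Let $\mu'\in[\mu]_t$. None of the weights constructed below depends on $\mu'$. Throughout, $j$ stands for $\sigma(a)$.

*Early positions.* Let $I=[m]$ if $d\le\kappa$, and $I=\{j\in[m]:j\le\kappa\}$ otherwise. For $j\in I$, let $P_j$ consist of the probe $(w,j,1)$, whose width is at most $\min\{j,d\}\le\kappa$. The other lists are empty. The functions

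$$g(\sigma)=\mathbf 1[j\in I]\,\frac{(1-w_j(\sigma))_+}j,\qquad g'(\sigma)=\mathbf 1[j\in I]\,\frac{(1-\varepsilon-w_j(\sigma))_+}j$$

satisfy the hypothesis of Lemma 4.3. Writing $\hat w=w/(1-\varepsilon)$ and using $1/m\le\varepsilon d$, we obtain

$$\mathbb E_{\mu'}\big[\mathbf 1[j\in I]\,\mathrm{ex}_a(\hat w,\sigma)\big]\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac dm.\tag{4}$$

If $d\le\kappa$, Observation 2.2 gives a common certificate of mass $\frac{2+\varepsilon}{1-\varepsilon}\,d\le(2+6\varepsilon)d$, and we are done.

*Late positions.* Assume that $d>\kappa$. To handle positions $j>\kappa$, we use a capped variant of the proportionally fair lotteries of [10]. For $v\in[0,1]^A$, let

$$\psi_a(v)=\mathbb E_\mu\Big[\frac1{1+v_{\sigma(a)}(\sigma)}\Big].$$

Fix $\lambda>0$. Consider the map that replaces each $v(a)$ by the point of $[0,1]$ nearest to $v(a)+\psi_a(v)-\lambda$. It is continuous, so by Brouwer's theorem it has a fixed point $v$. At this point, $\psi_a(v)\le\lambda$ if $v(a)<1$, and $\psi_a(v)\ge\lambda$ if $v(a)>0$. Consequently, with $v_0=0$,

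$$\lambda\|v\|\le\sum_av(a)\psi_a(v)=\mathbb E_\mu\sum_{k=1}^m\frac{v_k(\sigma)-v_{k-1}(\sigma)}{1+v_k(\sigma)}\le\ln(m+1).\tag{5}$$

Now apply Lemma 4.3 again. For $j>\kappa$, let $P_j$ consist of the probe $(v,j,\tau_j)$ with $\tau_j=2j/\kappa>2$. Its width is at most $\kappa$, because no weight exceeds 1. The other lists are empty. Take

$$g(\sigma)=\frac{\mathbf 1[j>\kappa,\ v_j(\sigma)<\tau_j]}j,\qquad g'(\sigma)=\mathbf 1[j>\kappa]\,\mathrm{ex}_a(v,\sigma).$$

If $g'(\sigma')>0$, then $v_j(\sigma')<1<\tau_j/2$. Any $\sigma$ with $\sigma(a)=j$ that $\varepsilon$-agrees with $\sigma'$ then has $v_j(\sigma)<\tau_j$, so $g(\sigma)=1/j\ge g'(\sigma')$. Thus the hypothesis holds.

Whenever $g(\sigma)>0$ we have $1+v_j(\sigma)<3j/\kappa$. It follows that $\mathbb E_\mu[g]\le3\psi_a(v)/\kappa$. If $v(a)<1$, we conclude that

$$\mathbb E_{\mu'}\big[\mathbf 1[j>\kappa]\,\mathrm{ex}_a(v,\sigma)\big]\le\frac{3\lambda}\kappa+\frac1{m^2}.\tag{6}$$

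If $v(a)=1$, the exposure vanishes and (6) holds trivially.

*Combining the weights.* Exposure is nonincreasing in the weights, so the expected exposure under $\hat w+v$ is at most the sum of the bounds (4) and (6). By (5) and Observation 2.2,

$$\mathrm{opt}([\mu]_t)\le(2+6\varepsilon)d+\frac{\ln(m+1)}\lambda+\frac{3m\lambda}\kappa+\frac1m.$$

Choosing $\lambda=\sqrt{\kappa\ln(m+1)/(3m)}$ completes the proof. $\square$

**Proof of Theorem 4.1.** We may assume $t<m$. Let $\kappa=\big(\varepsilon t/(7C_0\ln m)\big)^2$.

If $\kappa\ge1$, then $\varepsilon/7\ge1/m$. Lemma 4.4, with $\varepsilon/7$ in place of $\varepsilon$, bounds the ratio by $2+\varepsilon+4\sqrt{m\ln(m+1)/\kappa^3}$, as required.

If $\kappa<1$, the last term in the theorem is at least $C\sqrt{m\ln m}/(7C_0)^3$. The harmonic function of [5] returns the same lottery throughout $[\mu]_t$, so $\mathrm{opt}([\mu]_t)\le2\sqrt{m(\ln m+1)}$. This suffices when $C$ is large. $\square$

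Ebadian et al. [10] show that $\mathrm{opt}(\mu)=O(\sqrt m)$ for every profile. Taking $\varepsilon=1/2$ and $\kappa=\ln(m+1)$ in Lemma 4.4 therefore gives the following.

**Corollary 4.5.** *There is a function of order $O(\log^{3/2}m)$ whose distortion is $O(\sqrt m)$ on every profile.*

### 4.3. Within a factor of $1+\varepsilon$

The factor 2 arose from replacing $G_a$ by the exposure. We now transfer $G_a$ itself.

**Proof of Theorem 4.2.** After rescaling $\varepsilon$, it suffices to prove a ratio of $1+10\varepsilon$ for $\varepsilon\le1/10$. We may assume $t<m$, and hence $\varepsilon\ge1/m$. Let $w$ be a certificate for $\mu$ of mass $d=\mathrm{opt}(\mu)$. Put $\varphi=d/m\le1$ and $c=1-2\varepsilon$.

Fix $a\in A$. For each position $j$, define

$$\mathcal K_j=\{j\}\cup\big(\{\lceil(1+\varepsilon)^\ell\rceil:\ell=0,1,\dots\}\cap[m]\big),\qquad\tau_k=\mathbf 1[j\le k]+\varphi k.$$

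Let $P_j$ consist of the probes $(w,k,\tau_k)$ for $k\in\mathcal K_j$. There are $O(\varepsilon^{-1}\ln m)$ of them, and at most $m$. Each has width at most

$$\min\{k,d/\tau_k\}\le\min\{k,m/k\}\le\sqrt m.$$

So $t$ is large enough for Lemma 4.3 with $\kappa=\sqrt m$. We apply it to

$$g(\sigma)=G_a(w,\sigma),\qquad g'(\sigma)=c\,G_a(w/c,\sigma)-2\varepsilon\varphi,$$

both of which take values in $[-2,2]$.

To check the hypothesis, suppose that $\sigma(a)=\sigma'(a)=j$ and that the two rankings $\varepsilon$-agree on $P_j$. Let $h=g(\sigma)+\varphi$, which is nonnegative by Observation 2.2(a). By (1), $\min\{\tau_k,w_k(\sigma)\}\ge\tau_k-hk$ for every $k$.

Given $k\in[m]$, let $i$ be the largest element of $\mathcal K_j$ with $i\le k$. Then $k\le(1+\varepsilon)i$ and $\mathbf 1[j\le i]=\mathbf 1[j\le k]$, so $\tau_k\le(1+\varepsilon)\tau_i$. Therefore

$$w_k(\sigma')\ge w_i(\sigma')\ge(1-\varepsilon)\tau_i-hi\ge c\,\tau_k-hk.$$

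Rearranging,

$$\frac{c\,\mathbf 1[j\le k]-w_k(\sigma')}k\le h-c\varphi=g(\sigma)+2\varepsilon\varphi.$$

Maximizing over $k$ gives $g'(\sigma')\le g(\sigma)$.

Since $\mathbb E_\mu[g]\le0$ and $1/m^2\le\varepsilon\varphi$, Lemma 4.3 shows that $\mathbb E_{\mu'}[G_a(w/c,\sigma)]\le3\varepsilon\varphi/c$ for every $a$ and every $\mu'\in[\mu]_t$. By Observation 2.2(b),

$$\mathrm{opt}([\mu]_t)\le\frac{1+3\varepsilon}{1-2\varepsilon}\,d\le(1+10\varepsilon)\,d.\qquad\square$$

## 5. Discussion

Our results separate three goals that one might set for a social choice function. The best uniform bound on distortion requires only polylogarithmic order. Coming within a constant factor of the optimum on every profile requires order about $m^{1/6}$. Any constant below 2 requires order about $m^{1/4}$, at which point every constant above 1 becomes attainable.

Several questions remain. We have not determined the logarithmic factors at the two transitions, nor the order needed for exact optimality. The function $f_t$ can be computed by enumerating $[\mu]_t$ and solving a linear program, but we do not know whether its guarantees can be achieved in time polynomial in the number of statistics. Finally, our lower bounds place no limit on the number of agents, and our upper bounds use exact statistics. It would be interesting to know the trade-off for small electorates, or when the statistics are estimated by asking each agent for the positions of only $t$ alternatives.

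## Appendix A. Proof of Lemma 3.5

*Extrapolation.* Let $\theta_*=1/(4t^2)$, and let $T_t$ be the Chebyshev polynomial of degree $t$. The polynomial

$$P(\theta)=T_t\Big(\frac{1+\theta_*-2\theta}{1-\theta_*}\Big)$$

takes the values $(-1)^i$ at points $\theta_*=\theta_0<\dots<\theta_t=1$. By Lagrange interpolation, every polynomial $p$ of degree at most $t$ satisfies

$$p(0)=\sum_{i=0}^tc_i\,p(\theta_i),\qquad c_i=\prod_{j\ne i}\frac{\theta_j}{\theta_j-\theta_i}.\tag{7}$$

The sign of $c_i$ is $(-1)^i$. Hence, by convexity of $\operatorname{artanh}$ on $[0,1)$,

$$\sum_i|c_i|=P(0)=\cosh\Big(2t\operatorname{artanh}\frac1{2t}\Big)\le\cosh(\ln3)<2.$$

*The measures.* Let $\pi_\theta$ be the distribution that includes each member of $B$ independently with probability $\theta$. Define

$$Z_{r,\theta}(S)=\frac{|S\cap X_r|}{s\theta}-1,\qquad M_\theta(S)=\max_r|Z_{r,\theta}(S)|,$$

$$\gamma_r=\sum_ic_i\,Z_{r,\theta_i}\,\pi_{\theta_i},\qquad\beta=\sum_i|c_i|\,M_{\theta_i}\,\pi_{\theta_i}.$$

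Property 1 is immediate.

For property 2, let $g$ depend on the membership of at most $t$ elements. Then

$$\mathbb E_{\pi_\theta}[g\,Z_{r,\theta}]=\frac1s\sum_{x\in X_r}\mathbb E_{\pi_\theta}[g\mid x\in S]-\mathbb E_{\pi_\theta}[g].$$

This is a polynomial in $\theta$ of degree at most $t$, whose value at zero is $\mathbb E_{\alpha_r}[g]-g(\emptyset)$. By (7), that value equals $\int g\,d\gamma_r$, as required.

For property 3, let $\Lambda=\ln(2R)\ge1$ and fix $\theta\in[\theta_*,1]$, so that $s\theta\ge\Lambda$. The Chernoff bound gives

$$\Pr[|Z_{r,\theta}|\ge y]\le2\exp\big(-s\theta\min\{y,y^2\}/3\big).$$

By a union bound, $V=(s\theta/3)\min\{M_\theta,M_\theta^2\}$ satisfies $\Pr[V\ge y]\le e^{\Lambda-y}$. So $V$ is stochastically dominated by $\Lambda$ plus a standard exponential variable, and $\mathbb E[V]\le2\Lambda$ and $\mathbb E[V^2]\le5\Lambda^2$. It follows that

$$\mathbb E[M_\theta^2]\le\frac{3\,\mathbb E[V]}{s\theta}+\frac{9\,\mathbb E[V^2]}{(s\theta)^2}\le\frac{51\Lambda}{s\theta}.$$

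By the Cauchy–Schwarz inequality and $s\ge900t^2\Lambda/\delta^2$,

$$\|\beta\|\le2\sqrt{\frac{51\Lambda}{s\theta_*}}\le\delta,\qquad\beta(\{S:b\in S\})\le\sum_i|c_i|\sqrt{\theta_i\cdot\frac{51\Lambda}{s\theta_i}}\le\frac\delta{2t}.\qquad\square$$

## Appendix B. Proof of Lemma 4.3

The following claim is amplitude estimation [6], stated in terms of polynomials.

**Claim B.1.** *Let $D\ge1$ be an integer and let $\ell\ge1$ be odd. There are random variables $\hat z$, one for each $z\in[0,1]$, with values in a fixed finite subset of $[0,1]$, such that the probability of each value is a polynomial in $z$ of degree at most $\ell(D-1)$, and*

$$\Pr\big[|\sqrt{\hat z}-\sqrt z|>2\pi/D\big]\le e^{-\ell/18}.$$

**Proof.** Write $z=\sin^2\xi$, and consider the Fejér kernel

$$F(x)=\frac{\sin^2(Dx)}{D^2\sin^2x}=\sum_{|h|<D}\frac{D-|h|}{D^2}\cos(2hx).$$

For either sign, $\sum_{i=0}^{D-1}F(\xi\pm\pi i/D)=1$. Choose a sign uniformly, choose $i$ with probability $F(\xi\pm\pi i/D)$, and output $\sin^2(\pi i/D)$. The probability of $i$ is

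$$\sum_{|h|<D}\frac{D-|h|}{D^2}\cos\Big(\frac{2\pi hi}D\Big)\cos(2h\xi).$$

Since $\cos(2h\xi)=T_{|h|}(1-2z)$, this is a polynomial in $z$ of degree at most $D-1$.

Let $\pi r/D$ be the distance from $\xi\pm\pi i/D$ to the nearest multiple of $\pi$. The square root of the output is within $\pi r/D$ of $\sqrt z$, because $|\sin|$ is even, $\pi$-periodic and 1-Lipschitz. Moreover, $F(\xi\pm\pi i/D)\le1/(4r^2)$. For a fixed sign, the possible values of $r$ on either side of a multiple of $\pi$ are spaced one apart. Hence

$$\Pr[r>2]\le2\sum_{h\ge2}\frac1{4h^2}<\frac13.$$

Let $\hat z$ be the median of $\ell$ independent outputs. The degree is multiplied by at most $\ell$, and Hoeffding's inequality gives the error bound. $\square$

Consider a probe $(w,k,\tau)$ of width at most $\kappa$. The quantity

$$z(\sigma)=\frac1{\kappa\tau}\sum_{b\in A}\min\{\tau,w(b)\}\,\mathbf 1[\sigma(b)\le k]$$

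lies in $[0,1]$ and has degree at most 1. The value of the probe is $\min\{\tau,\kappa\tau z(\sigma)\}$, and we estimate it by $\min\{\tau,\kappa\tau\hat z\}$.

Take $D=\lceil8\pi\sqrt\kappa/\varepsilon\rceil$, and an odd $\ell=O(\ln m)$ with $e^{-\ell/18}\le1/(8m^3)$. Except with probability $1/(8m^3)$, the square roots of the value and the estimate differ by at most $\varepsilon\sqrt\tau/4$. Both numbers are at most $\tau$, so they then differ by at most $\varepsilon\tau/2$.

Now define a random output for each ranking $\sigma$. Read $j=\sigma(a)$ and estimate all probes in $P_j$ independently. Call a ranking *compatible* if it places $a$ in position $j$ and its value on each probe in $P_j$ is within $\varepsilon\tau/2$ of the estimate. Output the maximum of $g'$ over compatible rankings, or 0 if there are none.

Let $\Phi(\sigma)$ be the expected output. The output depends only on $j$ and the estimates, so $\Phi$ has degree at most $1+q\ell(D-1)$. This is at most $t$ when $C_0$ is large enough.

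With probability at least $1-1/(8m^2)$, all estimates are accurate. In that case $\sigma$ itself is compatible, and every compatible ranking $\varepsilon$-agrees with $\sigma$ on $P_j$. The output then lies between $g'(\sigma)$ and $g(\sigma)$. Since all values are in $[-2,2]$,

$$g'(\sigma)-\frac1{2m^2}\le\Phi(\sigma)\le g(\sigma)+\frac1{2m^2}.$$

Finally, $\mathbb E_{\mu'}[\Phi]=\mathbb E_\mu[\Phi]$ by $t$-equivalence, and the lemma follows. $\square$
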